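# Distributive Law Approach to Single-Neuron Approximation of Compact Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ritter and Urcid proved that one morphological neuron with dendrites can accept every point of a compact set $X\subset\mathbb{R}^n$ and reject every point farther than a prescribed $\varepsilon>0$ from $X$. We derive their theorem from a single identity. By the distributive law for minimum and maximum, such a neuron computes the function $\varepsilon-d(\mathbf{x},F)$ exactly, where $F$ is any nonempty finite set and $d$ is the Chebyshev distance. Taking $F$ to be an $\varepsilon$-net of $X$ completes the proof. The argument needs no enclosing box, no covering of the complement, and no case distinctions, and it uses only that $X$ is bounded. The resulting neuron is large, so we show separately that, for fixed $n$ and subsets of the unit cube, the worst-case number of dendrites required has order $\varepsilon^{-n}$ as $\varepsilon\to0$.**

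***Index Terms*—Dendrite computation, distributive law, lattice algebra, morphological perceptron, set approximation.**

## I. Introduction

Morphological neurons compute with minima, sums, and sign changes. Ritter and Urcid [5] equipped these neurons with dendrites and called the resulting model the *single-layer morphological perceptron* (SLMP). Their main theorem states that an SLMP with one output neuron approximates any compact subset $X$ of $\mathbb{R}^n$ to any accuracy. The purpose of this paper is to give a shorter proof for the same model.

The proof in [5] works from the outside. It encloses $X$ in a box, covers the closure of the rest of the box by small cubes, and removes the cubes that miss $X$. Three situations are examined in turn: $X$ is the whole box, every cube meets $X$, or some cube misses $X$. In the last of these, distant points inside and outside the box are treated separately. This is the only proof for this model that we have seen; we have not examined the later monograph [6].

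We cover $X$ itself and let the distributive law produce the dendrites. The ingredients have precedents. Unions of boxes are the usual decision regions of morphological classifiers that combine their units by a maximum, as in Sussner and Esmi [7] and Cunha and Valle [3]. Maxima of pyramid-shaped functions are used to approximate Lipschitz functions by Luo and Fan [4] and by Zhang *et al.* [8]. An SLMP, however, combines its dendrites by a minimum, and the duality noted in [3] does not bridge this difference, because negation exchanges the inside and the outside of the boxes. The distributive law does bridge it. This law is classical [1], appears in the study of min-max-plus networks [4], and underlies the normal forms for polyhedra and perceptrons in [2]. Our contribution is the observation that one application of it yields a legitimate SLMP and proves the theorem.

Section II records the two lattice identities that we need. Section III describes the neuron and gives an example. Section IV states the theorem, and Section V discusses the number of dendrites. The proofs are given in the Appendix. The proof of the main theorem uses only (1)–(4) below.

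## II. Lattice Basis for the Construction

The symbols $\wedge$ and $\vee$ denote minimum and maximum. For nonempty finite sets $F$ and $A$ and real numbers $t_{za}$, the *distributive law* reads

$$\bigwedge_{z\in F}\ \bigvee_{a\in A}t_{za}\;=\;\bigvee_{\sigma:F\to A}\ \bigwedge_{z\in F}t_{z\sigma(z)}. \tag{1}$$

Indeed, no map $\sigma$ gives a value larger than the left side, and a map that selects a largest entry in each row $z$ attains it.

From now on, let $A=\{1,\ldots,n\}\times\{0,1\}$, and for $a=(i,l)\in A$ put $\varphi_a(\mathbf{x})=(-1)^{1-l}x_i$. Thus the $\varphi_a$ are the $2n$ signed coordinates $\pm x_i$. The Chebyshev distance, which is the one used in [5], is

$$d(\mathbf{x},\mathbf{z})=\bigvee_{i=1}^n|x_i-z_i|=\bigvee_{a\in A}\bigl(\varphi_a(\mathbf{x})-\varphi_a(\mathbf{z})\bigr). \tag{2}$$

As usual, $d(\mathbf{x},X)=\inf_{\mathbf{z}\in X}d(\mathbf{x},\mathbf{z})$.

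## III. Model of the Neuron

We use the model of [5, eqs. (7)–(10)]. Each input $x_i$ reaches a given dendrite through at most one excitatory fiber ($l=1$) and at most one inhibitory fiber ($l=0$). A fiber $a=(i,l)$ with real weight $w$ delivers the value $(-1)^{1-l}(x_i+w)$. This equals $\varphi_a(\mathbf{x})+c$, where $c=(-1)^{1-l}w$ is an arbitrary real constant. The $k$th dendrite therefore computes

$$\tau_k(\mathbf{x})=p_k\bigwedge_{a\in A_k}\bigl(\varphi_a(\mathbf{x})+c_{ak}\bigr), \tag{3}$$

where $\emptyset\ne A_k\subseteq A$ is its set of fibers and $p_k=\pm1$ is its output response. We call the dendrite *excitatory* if $p_k=+1$ and *inhibitory* if $p_k=-1$. Either kind may carry fibers of both kinds.

A neuron with $K\ge1$ dendrites computes

$$\tau(\mathbf{x})=\bigwedge_{k=1}^K\tau_k(\mathbf{x}). \tag{4}$$

It assigns $\mathbf{x}$ to class $C_1$ if $\tau(\mathbf{x})\ge0$ and to class $C_0$ otherwise. We say that dendrite $k$ *vetoes* $\mathbf{x}$ if $\tau_k(\mathbf{x})<0$.

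The following example shows the whole method.

*Example 1:* Let $n=1$ and $F=\{0,3\}$. Expanding by (1),

$$\begin{aligned}
d(x,F)-1&=\bigl[(x-1)\vee(-x-1)\bigr]\wedge\bigl[(x-4)\vee(2-x)\bigr]\\
&=[x-4]\vee\bigl[(x-1)\wedge(2-x)\bigr]\vee\bigl[(-x-1)\wedge(x-4)\bigr]\vee[-x-1].
\end{aligned}$$

The first and last brackets come from $(x-1)\wedge(x-4)$ and $(-x-1)\wedge(2-x)$, in each of which the larger term is redundant. The negative of each bracket is an inhibitory dendrite. These four dendrites veto $(4,\infty)$, $(1,2)$, nothing, and $(-\infty,-1)$, respectively. The neuron computes $1-d(x,F)$ and fires exactly on $[-1,1]\cup[2,4]$. The gap and the two unbounded pieces all come out of the same expansion.

## IV. Approximation Capability of a Single Neuron

The next statement contains Theorem 1 of [5], since compact sets are bounded.

*Theorem 1:* Let $X\subset\mathbb{R}^n$ be nonempty and bounded, and let $\varepsilon>0$. Some SLMP with one output neuron, all of whose dendrites are inhibitory, places all of $X$ in class $C_1$ and places each $\mathbf{x}\in\mathbb{R}^n$ with $d(\mathbf{x},X)>\varepsilon$ in class $C_0$.

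The choice of distance is immaterial. Any norm satisfies $\|\mathbf{x}-\mathbf{z}\|\le M\,d(\mathbf{x},\mathbf{z})$ for some constant $M$, and applying the theorem with $\varepsilon/M$ gives the same conclusion for that norm. For the Euclidean norm one may take $M=\sqrt n$; the factor $\sqrt2$ given in [5] is the planar value. If the empty set is admitted, it is recognized by the two inhibitory dendrites $\tau_1=x_1-1$ and $\tau_2=-x_1$, which together veto every point.

## V. Number of Dendrites

Like the original theorem, Theorem 1 asserts no bound on $K$. Our proof uses $(2n)^{|F|}$ dendrites for an $\varepsilon$-net $F$ of $X$, which is in general far more than necessary. The following supplement, on which Theorem 1 does not depend, gives the correct worst-case order in each fixed dimension.

*Theorem 2:* Let $0<\varepsilon\le1/3$, and let $d$ be the Chebyshev distance.

(a) For every nonempty $X\subseteq[0,1]^n$, the classification in Theorem 1 can be achieved with at most $(\lfloor1/\varepsilon\rfloor+3)^n$ dendrites, all inhibitory.

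(b) For some compact $X\subseteq[0,1]^n$, every neuron of the form (3)–(4) that achieves this classification has at least $\lfloor1/(3\varepsilon)\rfloor^n$ dendrites, whatever their output responses.

Part (a) keeps the idea in [5] of removing boxes that miss $X$. Allowing unbounded boxes eliminates the enclosing box and the case distinctions from that approach as well.

## VI. Conclusion

The approximation theorem for the SLMP rests on two facts. A bounded set has a finite $\varepsilon$-net, and the Chebyshev distance to a finite set, once expanded by the distributive law, is computed up to sign and an additive constant by a dendritic neuron. The argument also identifies the response of the neuron at every point of $\mathbb{R}^n$. It is an existence proof and is not meant as a training procedure. When the size of the neuron matters, the construction of Theorem 2(a) is preferable.

## Appendix

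*Theorem 1, Section IV:*

*Proof:* Since $X$ is bounded, finitely many cubes of side $\varepsilon$ cover it. Choose a point of $X$ from each cube that meets $X$. This gives a nonempty finite set $F\subseteq X$ with $d(\mathbf{x},F)\le\varepsilon$ for all $\mathbf{x}\in X$. By (2) and (1), for every $\mathbf{x}\in\mathbb{R}^n$,

$$\varepsilon-d(\mathbf{x},F)=\bigwedge_{\sigma:F\to A}\Bigl[-\bigwedge_{\mathbf{z}\in F}\bigl(\varphi_{\sigma(\mathbf{z})}(\mathbf{x})-\varphi_{\sigma(\mathbf{z})}(\mathbf{z})-\varepsilon\bigr)\Bigr]. \tag{5}$$

Within a square bracket, terms with the same fiber $\sigma(\mathbf{z})$ differ only by constants, so only the smallest need be kept. Each square bracket is then an inhibitory dendrite of the form (3), and by (4) these dendrites form a neuron with $\tau(\mathbf{x})=\varepsilon-d(\mathbf{x},F)$. This value is nonnegative on $X$ by the choice of $F$. It is negative whenever $d(\mathbf{x},X)>\varepsilon$, because $F\subseteq X$. ■

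*Theorem 2, Section V:*

*Proof:* (a) Put $q=\lfloor1/\varepsilon\rfloor+1$, so that $1/q<\varepsilon$. The real line is covered by $(-\infty,0)$, $(1,\infty)$, and the $q$ open intervals of length $\varepsilon$ centered at $(j-\frac12)/q$ for $j=1,\ldots,q$. The $n$-fold products of these intervals are $(q+2)^n$ open boxes that cover $\mathbb{R}^n$. Each such box $\prod_i(\alpha_i,\beta_i)$ is exactly the set vetoed by the inhibitory dendrite

$$-\bigwedge_{i=1}^n\bigl[(x_i-\alpha_i)\wedge(\beta_i-x_i)\bigr],$$

where terms with an infinite endpoint are omitted. At least one term always remains.

Give the neuron one such dendrite for each box that misses $X$. There is at least one, namely $(1,\infty)^n$, and no point of $X$ is vetoed. A box that meets $X$ has no unbounded side and so has diameter $\varepsilon$. Hence any box containing a point $\mathbf{x}$ with $d(\mathbf{x},X)>\varepsilon$ misses $X$, and its dendrite vetoes $\mathbf{x}$.

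(b) Put $s=\lfloor1/(3\varepsilon)\rfloor\ge1$, and consider the compact set

$$X=\{\mathbf{x}\in[0,1]^n:\ sx_i\in\mathbb{Z}\text{ for some }i\}.$$

It consists of the walls of $s^n$ cubical cells. The center of each cell is at distance $1/(2s)>\varepsilon$ from $X$, so some dendrite must veto it, while no dendrite may veto a point of $X$.

An excitatory dendrite computes a concave function. This function is nonnegative at the vertices of $[0,1]^n$, which belong to $X$, and therefore on the whole cube. So it vetoes no center. An inhibitory dendrite computes a convex function, so the set it vetoes is convex. The segment joining two distinct centers meets $X$, so this dendrite vetoes at most one center. Consequently $K\ge s^n$. ■
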